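# SOAR: Sample-Or-Anchor Rectification and the Accuracy Cost of Cycle Consistency in Fully Observed Multi-View Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise associations must be made cycle consistent before observations can be fused globally, and this step can lose accuracy. We ask how much of the loss is unavoidable. We assume that every view observes every item and that at least a fraction $f$ of the input associations is correct. The errors are otherwise arbitrary. Let $g(f)$ be the best expected accuracy that a randomized, cycle-consistent output can guarantee over all problem sizes, given $f$ and unlimited running time. Aligning all views to a random view gives $g(f)\ge f^2$. We prove that equality holds if and only if $1/f$ is an integer. More precisely, let $h$ be the piecewise linear function through the points $(1/t,1/t^2)$, $t=1,2,\dots$. Then $g(f)=h(f)$ for all $f\ge1/2$ and all $f\le1/10$, and $0\le h(f)-g(f)\le1/180$ in between. The guarantees are attained by Sample-Or-Anchor Rectification (SOAR), which mixes the random alignment with a sample from a convex projection. The results are information-theoretic, and we do not give a polynomial-time implementation of SOAR.

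## I. Introduction

In their work on the CLEAR algorithm, Fathian, Khosoussi, Tian, Lusk and How [1] distinguish two uses of multi-view data association. An *edge-centric* application needs good matches between pairs of views. A *clique-centric* application, such as map fusion, needs an equivalence relation on all observations. They show that a good solution of the first kind can turn into a very poor solution of the second kind. In one of their simulations, taking the transitive closure lowers an $\mathrm F_1$ score from $0.93$ to $0.08$.

Transitive closure is only one way to obtain an equivalence relation, which suggests the following question.

> *If an edge-centric solution has accuracy $f$, what accuracy can be guaranteed for a clique-centric solution computed from it?*

Both accuracies refer to the unknown ground truth, so this differs from finding the consistent solution nearest to the input. We study the question for fully observed problems, with no noise model.

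A natural guess is $f^2$. If all views are aligned to one anchor view, then an output match is correct whenever the two input matches that produce it are correct. We show that this guess is right at $f=1,\frac12,\frac13,\dots$ and wrong at every other positive accuracy. Informally, an input can force the bound $f^2$ only if the matches of a typical observation split into equally plausible groups, and the number of groups must be $1/f$.

### A. Related Work

Most guarantees for permutation synchronization concern recovery under a random noise model. Examples include analyses of spectral methods [2], [4] and of convex relaxation [3]. Guarantees under adversarial corruption are known when each pair of views lies in sufficiently many uncorrupted cycles [5], [6]. We assume only a bound on the total number of errors, under which the ground truth need not be identifiable.

The closest question is due to Ailon and Liberty [7]. They evaluate correlation clustering against an unknown true clustering and obtain an expected output error of at most twice the input error. Their output may be any partition, so it need not define full permutations between views. An error ratio also says nothing when the input accuracy is low. In our setting, the best earlier guarantee known to us is the folklore bound $f^2$, recalled in Section III.

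Anchoring is a form of pivoting. The idea of combining a pivot with a sampled clustering comes from the consensus clustering algorithm of Ailon, Charikar and Newman [8]. There the clusterings to be sampled are part of the input, whereas here their distribution must be constructed.

Piecewise linear bounds with corners indexed by integers go back to Bollobás's theorem on clique densities [10]. Harangi [9] showed that the triangle and four-cycle densities of regular graphs fill a polygon. Our hard instances have the same local structure as his extremal graphs, and the special case $X=M$ of Proposition 1 below is a statement about those two densities. The proposition must hold for every distribution of ground truths, which requires different arguments. These use the degree count from Mantel's theorem [11] and a form of the path inequality of Atkinson, Watterson and Moran [12]. Both are derived where they are needed.

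### B. Our Contributions

The following results concern expected accuracy in fully observed problems, with no restriction on running time.

1. We determine the optimal guarantee for every $f\ge1/2$ and every $f\le1/10$. It is piecewise linear, with infinitely many pieces.
2. We prove, for all $0<f\le1$, that the optimal guarantee equals $f^2$ exactly when $1/f$ is an integer.
3. We give one explicit algorithm that attains these guarantees, and one family of instances that limits every algorithm.

On the eight intervals between $1/10$ and $1/2$, our bounds differ by at most $1/180$. We do not determine the exact value in the interiors of those intervals.

### Outline

Section II fixes notation, and Section III states the problem and the main theorem. The algorithm is given in Section IV and illustrated in Section V. Section VI presents the analysis. Its lemmas and propositions are proved in the Appendix.

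## II. Notation and Definitions

There are $n\ge2$ views, each observing the same $m$ items, so there are $l=mn$ observations. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ is the corresponding norm.

### A. Permutation Matrices

An *aggregate association matrix* is a symmetric $l\times l$ matrix $P$ whose $m\times m$ blocks $P^i_j$ are permutation matrices, with $P^i_i=I$. It is *cycle consistent* if $P^i_j=P^iP^{j\top}$ for some permutation matrices $P^1,\dots,P^n$. The set of cycle-consistent matrices is $\mathcal C$, and its convex hull is $\operatorname{conv}\mathcal C$. The input is an arbitrary aggregate association matrix $\tilde P$, and the ground truth is $T\in\mathcal C$.

For $l\times l$ matrices, define
$$\operatorname{acc}(A,B)=\frac{\langle A,B\rangle}{ln}.$$
The *accuracy* $\operatorname{acc}(P,T)$ is the fraction of the associations in $P$ that are correct. It counts the trivial association of each observation with itself. If these are excluded, then precision, recall and $\mathrm F_1$ coincide, and
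$$\operatorname{acc}=\tfrac1n+\left(1-\tfrac1n\right)\mathrm F_1. \tag{1}$$

### B. Graph Theory

Observations are the vertices of the association graph. The closed neighborhood $\mathcal N_w=\{u:\tilde P_{uw}=1\}$ contains exactly one vertex from each view. A matrix $T\in\mathcal C$ partitions the vertices into $m$ cliques of size $n$. By transitivity, every $X\in\operatorname{conv}\mathcal C$ satisfies
$$X_{uw}+X_{vw}\le1+X_{uv}. \tag{2}$$

## III. Problem Formulation

**Definition 1.** For $0<f\le1$, let $g(f)$ be the supremum of the numbers $y$ with the following property. For all $n$, $m$ and $\tilde P$, there is a random $P\in\mathcal C$, whose distribution depends only on $\tilde P$ and $f$, such that
$$\mathbb E\operatorname{acc}(P,T)\ge y\qquad\text{for every }T\in\mathcal C\text{ with }\operatorname{acc}(\tilde P,T)\ge f.$$

The ground truth may be chosen with knowledge of the algorithm, but not of its random choices.

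**Problem 1.** Determine $g$.

The *anchor solution* at view $i$ is the matrix $P^{(i)}\in\mathcal C$ whose cliques are the sets $\mathcal N_w$, for $w$ in view $i$. The mean of the anchor solutions is
$$M=\frac1n\sum_{i=1}^nP^{(i)}=\frac1n\tilde P^2.$$
Put $d_w=\frac1n\sum_{u\in\mathcal N_w}T_{uw}$. Then
$$\operatorname{acc}(M,T)=\frac1{ln^2}\sum_w\sum_{u,v\in\mathcal N_w}T_{uv}\ \ge\ \frac1l\sum_wd_w^2\ \ge\ \operatorname{acc}(\tilde P,T)^2. \tag{3}$$
Hence $g(f)\ge f^2$.

For an integer $t\ge1$ and real $p$, define
$$\delta_t(p)=\Big(p-\frac1{t+1}\Big)\Big(\frac1t-p\Big),\qquad \psi_t(p)=p^2+\theta_t\,\delta_t(p),$$
where $\theta_1=1$ and $\theta_t=\min\{1,t/10\}$ for $t\ge2$. Each $\psi_t$ is convex, because $\theta_t\le1$. On $[\frac1{t+1},\frac1t]$, let
$$h(f)=f^2+\delta_t(f)=\frac{(2t+1)f-1}{t(t+1)}.$$

**Theorem 1.** *In the fully observed setting of Definition 1, for every integer $t\ge1$ and every $f\in[\frac1{t+1},\frac1t]$,*
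$$\psi_t(f)\le g(f)\le h(f).$$
*In particular:*

1. *$g(f)=h(f)$ if $f\ge1/2$ or $f\le1/10$;*
2. *$g(f)=f^2$ if and only if $1/f$ is an integer;*
3. *$h(f)-g(f)\le1/180$ for every $f$.*

**Remark 1.** For $f\ge1/2$ the optimal guarantee is $(3f-1)/2$. By (1), the same guarantee holds for $\mathrm F_1$ scores. Thus a fully observed input with $\mathrm F_1=0.93$ can always be converted into a consistent solution with expected $\mathrm F_1\ge0.895$, and no larger value can be guaranteed for all problem sizes.

## IV. The Sample-Or-Anchor Rectification (SOAR) Algorithm

The algorithm receives $\tilde P$ and $f$.

- **Step 1:** Choose $t$ with $\frac1{t+1}\le f\le\frac1t$, and set $\alpha=\psi_t'(f)$ and $Z=2\alpha\tilde P-M$.
- **Step 2:** Find the point $X\in\operatorname{conv}\mathcal C$ nearest to $Z$ in Frobenius norm. Write it as the mean of a distribution on $\mathcal C$.
- **Step 3:** With probability $1/2$, return a sample from that distribution. Otherwise, return the anchor solution at a uniformly random view.

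The output lies in $\mathcal C$, so it is cycle consistent and never associates two observations from the same view. Note that
$$\alpha=2(1-\theta_t)f+\theta_t\Big(\frac1t+\frac1{t+1}\Big)>0.$$
For $t=1$ we have $Z=3\tilde P-M$, so one distribution serves all $f\ge1/2$.

## V. Numerical Example

**Example 1.** Let $n=3$ and $m=2$. Let $\tilde P^1_2=\tilde P^2_3=I$, and let $\tilde P^1_3$ exchange the two items. The association graph is a six-cycle, so its transitive closure merges all six observations.

The set $\mathcal C$ has four elements, and any two distinct ones have mutual accuracy $5/9$. Three of them are the anchor solutions, against which the input has accuracy $7/9$. Against the fourth, $T_4$, it has accuracy $1/3$. Take $f=7/9$.

- **Step 1:** We have $t=1$ and $Z=3\tilde P-M$.
- **Step 2:** The quantity $\operatorname{acc}(M-Z,\,T-M)$ is $0$ for each anchor solution $T$, and is $28/27$ for $T=T_4$. Hence the projection is $X=M$.
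- **Step 3:** The expected accuracy against each admissible truth is $\frac13(1+\frac59+\frac59)=\frac{19}{27}$.

This exceeds $h(7/9)=18/27$. Every deterministic output has accuracy $15/27$ against some admissible truth, so Theorem 1 requires randomization.

## VI. Theoretical Justifications

### A. Reduction to One Inequality

Suppose that the ground truth is random, with known mean $X$. An independent sample from its distribution has expected accuracy $\operatorname{acc}(X,X)$, and a random anchor has expected accuracy $\operatorname{acc}(M,X)$. The main step is a lower bound on their average.

**Proposition 1.** *For every input $\tilde P$, every $X\in\operatorname{conv}\mathcal C$ and every integer $t\ge1$,*
$$\tfrac12\operatorname{acc}(X+M,\,X)\ \ge\ \psi_t\big(\operatorname{acc}(\tilde P,X)\big).$$

The projection in Step 2 turns this average statement into a guarantee for each truth.

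**Proposition 2.** *For every $T\in\mathcal C$, the output $P$ of SOAR satisfies*
$$\mathbb E\operatorname{acc}(P,T)\ge\psi_t(f)+\alpha\big(\operatorname{acc}(\tilde P,T)-f\big).$$

### B. The Case $t=1$

The accuracy lost by anchoring is bounded by the squared distance from the input to $\operatorname{conv}\mathcal C$, whatever the truth is.

**Lemma 1.** *For every $T\in\mathcal C$ and every $X\in\operatorname{conv}\mathcal C$,*
$$\langle\tilde P-M,\,T\rangle\le\|\tilde P-X\|_F^2.$$

### C. The Case $t\ge2$

At each vertex $w$, consider the bipartite graph that joins a neighbor $u$ to a possible truth $T$ when $T_{uw}=1$. If this graph is a disjoint union of complete bipartite blocks of equal size, then its density is the reciprocal of an integer. The next lemma is a robust form of this observation.

For real $z$ with fractional part $\{z\}$, put $\Phi(z)=\{z\}(1-\{z\})$.

**Lemma 2.** *Let $\mathcal U$ and $\Omega$ be finite probability spaces, and let $\chi:\mathcal U\times\Omega\to\{0,1\}$ have mean $p>0$. Put $x(u)=\mathbb E_\omega\chi(u,\omega)$ and $d(\omega)=\mathbb E_u\chi(u,\omega)$. With the convention $p/0=\infty$, define*
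$$\rho(u)=\min\{\tfrac65,\,p/x(u)\},\qquad\rho(\omega)=\min\{\tfrac65,\,p/d(\omega)\}.$$
*For independent $u,v\in\mathcal U$ and $\omega,\omega'\in\Omega$, let*
$$Q=\mathbb E\Big[\rho(u)\rho(v)\rho(\omega)\rho(\omega')\;\chi(u,\omega)\chi(u,\omega')\chi(v,\omega')\big(1-\chi(v,\omega)\big)\Big].$$
*Then*
$$p^3\,\Phi(1/p)\le5(\operatorname{Var}x+\operatorname{Var}d)+Q/p.$$

Thus a nonintegral $1/p$ forces either unequal degrees or induced paths of length three. Unequal degrees give slack in the Cauchy–Schwarz inequality at $w$. The proof of Proposition 1 shows that induced paths give slack at the neighbors of $w$.

### D. Hard Instances

**Proposition 3.** *Let $f\in[\frac1{t+1},\frac1t]$ be rational, and let $n\ge2$ be such that $t(t+1)$ divides $n-1$. For some $m$, there are an input $\tilde P$ and a random $T\in\mathcal C$ such that $\operatorname{acc}(\tilde P,T)\ge f$ always, while*
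$$\mathbb E\operatorname{acc}(P,T)\le h(f)+4/n\qquad\text{for every }P\in\mathcal C.$$

Proposition 2 gives $g(f)\ge\psi_t(f)$. Proposition 3 gives $g(f)\le h(f)$ for rational $f$, by averaging over the output distribution and letting $n\to\infty$. The bound extends to every $f$ because $g$ is nondecreasing and $h$ is continuous.

Items 1 and 2 of Theorem 1 now follow from the values of $\theta_t$ and the positivity of $\delta_t$ inside its interval. For item 3, when $2\le t\le9$,
$$h-\psi_t\le\frac{1-t/10}{4t^2(t+1)^2}\le\frac1{180}.$$

**Remark 2.** The proof of Proposition 3 uses only that $P$ is an equivalence relation with classes of size at most $n$. It therefore bounds the recall of every output that satisfies cycle consistency and distinctness, even if that output has more than $m$ cliques. The instances have $m\ge(n-1)!$, and better guarantees may hold for small universes.

### E. Computational Complexity

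An anchor solution can be written down in $O(l)$ time. Step 2 is a convex quadratic program with $(m!)^{n-1}$ variables, and we do not claim that it can be solved efficiently. At $f=1/t$, anchoring alone is optimal, so unlimited computation does not improve the worst-case guarantee there.

## VII. Conclusion

For fully observed problems, we determined the best expected clique-centric accuracy obtainable from an edge-centric accuracy $f$ when $f\ge1/2$, when $f\le1/10$, and when $1/f$ is an integer. We also showed that $f^2$ can be improved at every other positive accuracy. We conjecture that $g=h$ on the eight remaining intervals. We leave open whether a polynomial-time algorithm attains $h$, and what replaces $h$ under partial observability.

## Appendix

All pairs and triples of vertices in the sums below are ordered.

### Proof of Lemma 1

A *wedge* is a triple $(u,w,v)$ with $u,v\in\mathcal N_w$. It is *open* if $\tilde P_{uv}=0$. Define two sets of open wedges:

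- $\mathcal S$ contains those in which exactly one of $u,v$ lies in the $T$-clique of $w$.
- $\mathcal R$ contains those in which $u,v$ lie in a common $T$-clique that does not contain $w$.

Since $|\mathcal N_w|=n$,
$$2n\langle\tilde P-M,T\rangle=\sum_{\text{wedges}}(T_{uw}+T_{vw}-2T_{uv})=|\mathcal S|-2|\mathcal R|. \tag{4}$$
For the second equality, the set of wedges that are not open is invariant under permuting the three vertices, so it contributes zero. On open wedges, the summand is $1$ on $\mathcal S$, $-2$ on $\mathcal R$, and zero otherwise.

For a wedge, put $k(u,w,v)=|\mathcal N_u\cap\mathcal N_w\cap\mathcal N_v|$, and let $K=\sum_{\mathcal S}k$.

*Entries with $\tilde P_{uw}=1$.* Fix $w$, and join $u,v\in\mathcal N_w$ when $(u,w,v)\in\mathcal S$. This graph is bipartite. For an edge $uv$, the neighbors of $u$ in this graph, the neighbors of $v$ in this graph, and $\mathcal N_u\cap\mathcal N_w\cap\mathcal N_v$ are disjoint subsets of $\mathcal N_w$. Hence
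$$\deg u+\deg v\le n-k(u,w,v).$$
Put $y_u=1-X_{uw}$. Using $(ny_u-\deg u)^2\ge0$, then (2) and the degree bound, we get
$$\begin{aligned}
2n\sum_{u\in\mathcal N_w}y_u^2&\ge\sum_{u\in\mathcal N_w}\Big(4y_u\deg u-\frac2n(\deg u)^2\Big)\\
&=\sum_{u,v:\,(u,w,v)\in\mathcal S}\Big(2(y_u+y_v)-\frac{\deg u+\deg v}n\Big)\\
&\ge\sum_{u,v:\,(u,w,v)\in\mathcal S}\Big(1-2X_{uv}+\frac{k(u,w,v)}n\Big).
\end{aligned}$$
Summing over $w$ gives
$$2n\sum_{\tilde P_{uw}=1}(1-X_{uw})^2\ge|\mathcal S|-2\sum_{\mathcal S}X_{uv}+\frac Kn. \tag{5}$$

*Entries with $\tilde P_{uv}=0$.* For a pair with $\tilde P_{uv}=T_{uv}=0$, let $a_{uv}$ be the number of $w\in\mathcal N_u\cap\mathcal N_v$ with $T_{uw}=1$. Set $a_{uv}=0$ for all other pairs. Then $\sum a_{uv}^2$ counts tuples $(u,v,w,w')$ in which both $w$ and $w'$ have this property.

If $\tilde P_{ww'}=1$, then $w'$ is counted by $k(u,w,v)$. Exactly one orientation of each wedge of $\mathcal S$ has $T_{uw}=1$, so there are at most $K/2$ such tuples. If $\tilde P_{ww'}=0$, then $(w,v,w')\in\mathcal R$, and there are at most $n$ choices of $u$. Therefore
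$$\sum a_{uv}^2\le K/2+n|\mathcal R|.$$
It follows that
$$\begin{aligned}
2\sum_{\mathcal S}X_{uv}=4\sum X_{uv}a_{uv}
&\le2n\sum_{\tilde P_{uv}=0}X_{uv}^2+\frac2n\sum a_{uv}^2\\
&\le2n\sum_{\tilde P_{uv}=0}X_{uv}^2+\frac Kn+2|\mathcal R|.
\end{aligned}$$
Substituting into (5) gives $2n\|\tilde P-X\|_F^2\ge|\mathcal S|-2|\mathcal R|$. The lemma follows from (4). ∎

### Proof of Lemma 2

Discard points of probability zero, and multiply both measures by $\ell=1/p$. The degrees become $s(u)=x(u)/p$ and $s(\omega)=d(\omega)/p$, and $\rho=\min\{6/5,1/s\}$. Write $\int$ for integration over the disjoint union of $\mathcal U$ and $\Omega$, and $\iint$ for integration over their product. Then
$$\int1=\int s=2\ell,\qquad\iint\chi=\ell,\qquad\int(s-1)^2=\frac{\operatorname{Var}x+\operatorname{Var}d}{p^3}.$$

*A contraction.* Consider the operator with kernel $\chi(u,\omega)\sqrt{\rho(u)\rho(\omega)}$. For functions $a$ on $\mathcal U$ and $b$ on $\Omega$, Cauchy–Schwarz gives
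$$\Big|\iint\chi\,a(u)b(\omega)\sqrt{\rho(u)\rho(\omega)}\Big|^2\le\int_{\mathcal U}a^2s\rho\ \int_\Omega b^2s\rho.$$
Since $s\rho\le1$, its squared singular values $\mu_i$ lie in $[0,1]$. Put
$$k=\sum_i\mu_i=\iint\chi\,\rho(u)\rho(\omega).$$
Define the weighted degrees
$$D(u)=\int_\Omega\chi(u,\cdot)\rho,\qquad D(\omega)=\int_{\mathcal U}\chi(\cdot,\omega)\rho.$$
The sum $\sum\mu_i^2$ is the weighted count of closed walks of length four. Counting all walks of length three and subtracting those that do not close gives
$$\sum_i\mu_i^2=\iint\chi\,\rho(u)\rho(\omega)D(u)D(\omega)-\frac Q{p^4}.$$
Where $\chi=1$, both weighted degrees are positive, and the AM–GM inequality gives
$$D(u)D(\omega)\ge3-\frac1{D(u)}-\frac1{D(\omega)}.$$
Also $\iint\chi\rho(u)\rho(\omega)/D(u)\le\int_{\mathcal U}\rho$, and likewise for $\Omega$. Hence
$$\sum_i\mu_i(1-\mu_i)\le\int\rho-2k+\frac Q{p^4}. \tag{6}$$

*Integrality.* The number $\Phi(z)$ is the least variance of an integer-valued random variable with mean $z$. Adding independent variables shows that $\Phi$ is subadditive. Moreover, $\Phi(z)\le|z|$, and $\Phi(\mu)=\mu(1-\mu)$ on $[0,1]$. Writing $\ell=\sum\mu_i+(\ell-k)$ and using (6), we obtain
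$$\Phi(\ell)\le\frac Q{p^4}+\int(\rho-1)+2(\ell-k)+|\ell-k|. \tag{7}$$

*The degree terms.* With $\xi=1-\rho$,
$$1-\rho(u)\rho(\omega)\le\xi(u)+\tfrac12\xi(u)^2+\xi(\omega)+\tfrac12\xi(\omega)^2.$$
Multiply by $\chi$, integrate, and add $\int(1-s)=0$. This gives
$$\ell-k\le\int e,\qquad\text{where }e=1-s\rho+\tfrac s2(1-\rho)^2\ge0.$$
Therefore $2(\ell-k)+|\ell-k|\le3\int e$, and (7) implies
$$\Phi(\ell)\le\frac Q{p^4}+\int(\rho-2+s+3e).$$

It remains to bound the integrand by $5(s-1)^2$.

- If $s\ge5/6$, it equals $\frac5{2s}(s-1)^2\le3(s-1)^2$.
- If $s<5/6$, it equals $2.2-2.54s$. Subtracting this from $5(s-1)^2$ leaves $5s^2-7.46s+2.8$, which is positive because $7.46^2<56$.

Multiplying by $p^3$ proves the lemma. ∎

### Proof of Proposition 1

Write $p=\operatorname{acc}(\tilde P,X)$, $A=\operatorname{acc}(X,X)$ and $B=\operatorname{acc}(M,X)$. Let $T$ be a random element of $\mathcal C$ with mean $X$.

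For $t=1$, average Lemma 1 over $T$ and divide by $ln$. Since $\operatorname{acc}(\tilde P,\tilde P)=1$, this gives $p-B\le1-2p+A$. Equivalently, $\frac12(A+B)\ge\frac12(3p-1)=\psi_1(p)$.

Now let $t\ge2$.

*Decomposition.* For each vertex $w$, apply the notation of Lemma 2 with the uniform measure on $\mathcal U=\mathcal N_w$, the distribution of $T$ as $\Omega$, and $\chi(u,T)=T_{uw}$. The marginals are $x(u)=X_{uw}$ and $d(T)=d_w$. Denote the mean by $p_w$, the sum of the two variances by $V_w$, the weights by $\rho_w$, and the path count by $Q_w$. The average of $p_w$ over all vertices is $p$. Define
$$A_0=\frac1{ln}\sum_{\tilde P_{uv}=0}X_{uv}^2,\qquad B_0=\frac1{ln^2}\,\mathbb E\sum_v\sum_{\mathcal K\not\ni v}|\mathcal K\cap\mathcal N_v|^2,$$
where $\mathcal K$ runs over the cliques of $T$. Then
$$A=\frac1{ln}\sum_w\sum_{u\in\mathcal N_w}X_{uw}^2+A_0,\qquad B=\frac1l\sum_w\mathbb E\,d_w^2+B_0.$$
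Consequently,
$$A+B=\frac1l\sum_w(2p_w^2+V_w)+A_0+B_0. \tag{8}$$

*Paying for induced paths.* Let $\mathcal W=\{w:\frac1{t+1}<p_w<\frac1t\}$ and $\kappa=6/5$. We claim that
$$\frac1l\sum_{w\in\mathcal W}\frac{Q_w}{p_w}\le\kappa^3B_0+\kappa^{7/2}\sqrt{(t+1)A_0B_0}. \tag{9}$$
Expand the left side as a sum over $w\in\mathcal W$ and $u,v\in\mathcal N_w$, with the factor $1/(ln^2)$. The expectation over the second truth $T'$ satisfies
$$\mathbb E\big[\rho_w(T')T'_{uw}T'_{vw}\big]\le\kappa\min\{X_{vw},X_{uv}\}.$$

Suppose first that $\tilde P_{uv}=1$. Use $\rho_w(v)X_{vw}\le p_w$, and bound the other two weights by $\kappa$. The summand is at most $\kappa^3\,\mathbb E[T_{uw}(1-T_{vw})]$. Here $u$ and $w$ both lie in $\mathcal N_v$, and the indicator requires them to lie in a common clique that avoids $v$. These terms therefore contribute at most $\kappa^3B_0$.

Suppose next that $\tilde P_{uv}=0$. Put $\gamma_w=\rho_w(T)/p_w$ for $w\in\mathcal W$, and $\gamma_w=0$ otherwise. Let
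$$Y_{uv}=\frac1n\sum_{w\in\mathcal N_u\cap\mathcal N_v}T_{uw}(1-T_{vw})\gamma_w.$$
These terms contribute at most
$$\frac{\kappa^3}{ln}\,\mathbb E\sum_{\tilde P_{uv}=0}X_{uv}Y_{uv}\le\kappa^3\Big(A_0\cdot\frac1{ln}\,\mathbb E\sum_{u,v}Y_{uv}^2\Big)^{1/2}.$$
If $T_{uv}=1$, then $Y_{uv}=0$. Otherwise, fix $T$, $v$ and a clique $\mathcal K\not\ni v$, and put $\mathcal J=\mathcal K\cap\mathcal N_v$. By Cauchy–Schwarz,
$$\sum_{u\in\mathcal K}Y_{uv}^2\le\frac{|\mathcal J|}{n^2}\sum_{u\in\mathcal K}\sum_{w\in\mathcal J\cap\mathcal N_u}\gamma_w^2=\frac{|\mathcal J|}n\sum_{w\in\mathcal J}d_w\gamma_w^2.$$
For $w\in\mathcal W$ we have $d_w\gamma_w\le1$ and $\gamma_w\le\kappa(t+1)$. The last expression is thus at most $\kappa(t+1)|\mathcal J|^2/n$. Summing over $v$ and $\mathcal K$ gives
$$\frac1{ln}\,\mathbb E\sum_{u,v}Y_{uv}^2\le\kappa(t+1)B_0,$$
which proves (9).

*Conclusion.* Put $c=\max\{5,t/2\}$, so that $\theta_t=t/(2c)$ and $(t+1)/c\le3$. Both $\kappa^3$ and $\kappa^{7/2}$ are less than $2$. The right side of (9) is therefore at most
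$$2B_0+cA_0+\frac{t+1}cB_0\le c\,(A_0+B_0).$$
Outside $\mathcal W$ we have $\delta_t(p_w)\le0$. For $w\in\mathcal W$, the bound $p_w>1/(t+1)$ and Lemma 2 give
$$\delta_t(p_w)=\frac{p_w^2\,\Phi(1/p_w)}{t(t+1)}\le\frac{p_w^3\,\Phi(1/p_w)}t\le\frac1t\Big(5V_w+\frac{Q_w}{p_w}\Big).$$
Hence
$$\frac1l\sum_w\delta_t(p_w)\le\frac ct\Big(\frac1l\sum_wV_w+A_0+B_0\Big).$$
Together with (8) and the convexity of $\psi_t$, this yields
$$\frac{A+B}2\ge\frac1l\sum_w\big(p_w^2+\theta_t\delta_t(p_w)\big)\ge\psi_t(p).\qquad∎$$

### Proof of Proposition 2

The mean of the output is $(X+M)/2$. Since $X$ is the projection of $Z=2\alpha\tilde P-M$ onto $\operatorname{conv}\mathcal C$, we have $\langle X-Z,\,T-X\rangle\ge0$. With $p=\operatorname{acc}(\tilde P,X)$, this reads
$$\tfrac12\operatorname{acc}(X+M,T)\ge\tfrac12\operatorname{acc}(X+M,X)+\alpha\big(\operatorname{acc}(\tilde P,T)-p\big).$$
By Proposition 1 and convexity, the first term on the right is at least $\psi_t(p)\ge\psi_t(f)+\alpha(p-f)$. ∎

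### Proof of Proposition 3

*The basic graph.* Let $\tau\in\{t,t+1\}$ and $s=(n-1)/\tau$. Index the views by
$$\mathcal Z=\{0\}\cup\mathcal Z_1\cup\dots\cup\mathcal Z_\tau,$$
where the sets are disjoint and $|\mathcal Z_j|=s$. Let $H_j$ be the group generated by an $(s+1)$-cycle on $\{0\}\cup\mathcal Z_j$ that fixes all other points. Put $H=\bigcup_jH_j$. This set is closed under inverses. For each $z\in\mathcal Z$, it contains exactly one element $\eta_z$ with $\eta_z(0)=z$.

The vertices of the graph $\mathcal G_\tau$ are the permutations $\pi$ of $\mathcal Z$. Assign $\pi$ to view $\pi(0)$, and set $\mathcal N_\pi=\pi H$. Each view has $(n-1)!$ vertices, and $\mathcal N_\pi$ contains exactly one vertex from each view. Thus $\mathcal G_\tau$ is a valid input.

The $(\pi,\pi\sigma)$ entry of $\tilde P^2$ counts factorizations $\sigma=\eta\eta'$ with $\eta,\eta'\in H$. If both factors lie in one $H_j$, then so does $\sigma$. Otherwise they are nontrivial elements of different groups, and $\eta$ fixes $\eta'(0)$. In that case $\eta'=\eta_{\sigma(0)}$, so the factorization is unique. Also $\sigma\notin H$, since $\sigma\in H$ would imply $\sigma=\eta'$.

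It follows that $\tilde P^2$ equals $n$ on the diagonal, equals $s+1$ on edges, and is at most $1$ elsewhere. In particular,
$$(\tilde P^2)_{uv}\le s\,\tilde P_{uv}+1+n\,\mathbf 1_{u=v}. \tag{10}$$

*The instance.* Write $f=q/t+(1-q)/(t+1)$, where $q\in[0,1]$ is rational. Let the input be a disjoint union of copies of $\mathcal G_t$ and $\mathcal G_{t+1}$ on the same $n$ views, in proportions $q$ and $1-q$. Let $T$ be the anchor solution at a uniformly random view, so that $\mathbb ET=M$.

If $w$ lies in a copy of $\mathcal G_\tau$, then
$$\sum_{u,v\in\mathcal N_w}\tilde P_{uv}=\sum_{u\in\mathcal N_w}(\tilde P^2)_{uw}\ge n(s+1)\ge n^2/\tau.$$
Averaging over $w$ in the anchor view shows that $\operatorname{acc}(\tilde P,T)\ge f$ for every anchor.

*The bound on any output.* Fix $P\in\mathcal C$ and one copy of $\mathcal G_\tau$. Let $\beta$ and $\varepsilon$ be the averages, over $w$ in this copy, of
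$$\frac1{n^2}\sum_{u,v\in\mathcal N_w}P_{uv}\qquad\text{and}\qquad\frac1n\sum_{u\in\mathcal N_w}P_{uw},$$
respectively. As in (3), $\varepsilon^2\le\beta$. Each row of $P$ has at most $n$ ones, so (10) gives
$$\beta\le\frac sn\,\varepsilon+\frac2n\le\frac{\sqrt\beta}\tau+\frac2n\le\frac\beta2+\frac1{2\tau^2}+\frac2n.$$
Thus $\beta\le1/\tau^2+4/n$. Averaging over the copies,
$$\mathbb E\operatorname{acc}(P,T)=\operatorname{acc}(P,M)\le\frac q{t^2}+\frac{1-q}{(t+1)^2}+\frac4n=h(f)+\frac4n.\qquad∎$$
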